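# Bayesian abstract fuzzy economies with Lipschitz externalities: the exact threshold for equilibria, random quasi-variational inequalities and random fixed points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Patriche's Bayesian abstract fuzzy economy with a measure space of agents and real actions. Constraints and ideal actions may depend on the strategy profile through a weakly continuous term and a norm-Lipschitz term with coefficient $\ell(t,\omega)$. We prove that all such economies have an equilibrium if and only if the integral of $\ell$ over the atomless part of the space is at most $2$. The same threshold governs random quasi-variational inequalities and random fixed points. In particular, over a probability space, a self-map of a non-empty bounded closed convex subset of $L_1$ has a fixed point if $\|Fx-Fy\|_\infty\le 2\|x-y\|_1$, and $2$ cannot be increased.

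**Keywords:** Bayesian abstract fuzzy economy, measure space of agents, random fixed point, random quasi-variational inequality, Lipschitz mapping.

**AMS Subject Classification:** 47H10, 47H09, 58E35, 91B50.

## 1. INTRODUCTION

Abstract economies go back to Debreu [9], and games with a measure space of players to Schmeidler [18]. Patriche [17] combined them with private information and fuzzy mappings, and applied the resulting model to random quasi-variational inequalities and random fixed points. In that model each agent's constraint and preference depend on the whole strategy profile $x$, an element of an $L_1$ space. The existence proof uses a lifting theorem which needs semicontinuity in $x$ for the weak topology. Bhowmik and Yannelis [5] have since treated related models with a continuous inclusion property in place of semicontinuity.

Weak continuity makes agents insensitive to rapid oscillations of the profile. Another natural hypothesis is that an agent's reaction $f$ changes at most in proportion to the total change in the profile:
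$$|f(t,\omega,x)-f(t,\omega,y)|\le \ell(t,\omega)\,\|x-y\|_1 .$$
Azrieli and Shmaya [4] studied an analogous condition on the payoffs of finite games. We ask how much dependence of this kind Patriche's model can bear.

Banach's principle gives an equilibrium when $\int\ell<1$. Beyond this value, the resulting norm estimate is not enough, since Alspach [1] found a fixed point free isometry of a weakly compact convex subset of $L_1$. Lin and Sternfeld [15] found fixed point free Lipschitz self-maps of every non-compact convex set. Their constants can be brought close to $1$ by averaging with the identity, but this destroys the pointwise bound above.

We show that, on an atomless space, the exact condition is $\int\ell\le2$, whatever the agents' information. For $\int\ell<2$, an estimate of a measure of noncompactness makes Darbo's argument [8] applicable. At $\int\ell=2$ that method gives only approximate fixed points, as in Furi and Vignoli [11]. Chermisi and Martellotti [7] obtain exact ones in $L_1$ under an additional convexity-type hypothesis on the map. We instead use the case of equality in our estimate, together with a recurrence argument. For every $\ell$ with $\int\ell>2$ we construct a counterexample. To our knowledge both halves of the result are new. The constant $2$ of Domínguez Benavides and Japón [10] concerns a different class, that of uniformly Lipschitz affine maps.

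Our actions are real and our constraints are continuous, so the result complements [17] and does not contain it. Remark 2 shows that upper semicontinuity would not suffice.

Section 2 contains definitions and three preliminary lemmas. Section 3 presents the model and proves the main theorem. Section 4 treats random quasi-variational inequalities and random fixed points. The Appendix states the known results that we use.

## 2. NOTATION AND DEFINITIONS

Let $(\Xi,\mathcal G,\pi)$ be a finite measure space with atomless part $\Xi_c$. We write $L_1=L_1(\pi,\mathbb R)$, with norm $\|\cdot\|$. The symbol $\rightharpoonup$ denotes weak convergence, and $o(1)$ a sequence tending to zero in norm. For $0\le\ell\in L_1$ put
$$M(\ell)=\int_{\Xi_c}\ell\,d\pi .$$
We write $[s]_c=\max\{-c,\min\{s,c\}\}$. A *fuzzy set* on $\mathbb R$ is a function $A:\mathbb R\to[0,1]$, and its *$a$-cut* is $(A)_a=\{y:A(y)\ge a\}$. A *fuzzy mapping* takes fuzzy sets as values.

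**Definition 1.** Let $S\subset L_1$. A map $F:S\to L_1$ has *sensitivity $\ell$* if, for every $\varepsilon>0$, there are a weak neighborhood $V$ of $0$ and $0\le w\in L_1$ with $\|w\|<\varepsilon$ such that
$$|Fx-Fy|\le\|x-y\|\,\ell+w\quad\text{a.e., whenever }x,y\in S,\ x-y\in V.\tag{1}$$

The maximum and the minimum of two such maps again have sensitivity $\ell$.

**Lemma 1.** *Let $S$ be separable and weakly compact. Let $f:\Xi\times S\to\mathbb R$ be integrably bounded and measurable in its first variable. Suppose that each $f(\zeta,\cdot)$ is the sum of a weakly continuous function and an $\ell(\zeta)$-Lipschitz function. Then $x\mapsto f(\cdot,x)$ has sensitivity $\ell$.*

*Proof.* The set $S-S$ is weakly metrizable. Choose decreasing weakly open sets $V_k$ whose traces on it form a base at $0$, and put
$$w_k(\zeta)=\sup\{|f(\zeta,x)-f(\zeta,y)|-\ell(\zeta)\|x-y\|:\ x-y\in V_k\}.$$
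By norm continuity the supremum can be taken over a fixed countable set of pairs, so $w_k$ is integrable. Weakly continuous functions on $S$ are weakly uniformly continuous, so $w_k\downarrow0$. Hence $\|w_k\|\to0$. $\square$

**Definition 2.** The *separation* $\beta(B)$ of a non-empty bounded set $B$ is the supremum of the numbers $r\ge0$ for which $B$ contains a sequence with mutual distances at least $r$.

**Definition 3.** A *book* is a family of rectangles $I\times[0,c_i]$, called *pages*, glued along the common compact edge $I\times\{0\}$. Each page carries the sum norm. Points $(t,\lambda)$, $(t',\lambda')$ on different pages are at distance $|t-t'|+\lambda+\lambda'$.

The next lemma is an instance of the gluing of hyperconvex spaces studied by Miesch [16]. We give a direct proof.

**Lemma 2.** *A Lipschitz map from a subset of a metric space into a book extends to the whole space with the same constant.*

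*Proof.* We check the hypothesis of Theorem C. Take balls with centers $(t_i,\lambda_i)$ and radii $r_i$ as in that theorem, and put $s_i=r_i-\lambda_i$. If $|t_i-t_j|\le s_i+s_j$ for all $i,j$, the balls share a point of the common edge.

Otherwise $t_j+s_j<t_i-s_i$ for some $i,j$, possibly equal, and these two centers lie on one page. Every center $(t_k,\lambda_k)$ off that page satisfies
$$t_k-s_k\le t_j+s_j<t_i-s_i\le t_k+s_k .$$
Replace its ball by the smaller ball with center $(t_k,0)$ and radius $s_k$. The pairwise inequalities persist, and all centers now lie in one rectangle. A rectangle is hyperconvex, being a $1$-Lipschitz retract of the plane with the sum norm, which is isometric to the plane with the maximum norm. $\square$

**Lemma 3.** *Let $E$ be a metric space and let $d:E\to(0,\infty)$ be continuous, with $\{d\ge c\}$ compact for every $c>0$. If some point lies in no compact open subset of $E$, there are $q_n\in E$ with $d(q_n)\to0$ and $\operatorname{dist}(q_n,q_{n+1})\to0$.*

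*Proof.* We may assume $d\le1$. Cover each set $\{2^{-n-1}\le d\le2^{-n}\}$ by finitely many non-empty open sets of diameter less than $2^{-n}$, on which $2^{-n-2}<d<2^{-n+1}$. The intersection graph of all these sets is locally finite. The component of a set containing the given point is infinite, since otherwise its union would be open, closed and compact. König's lemma gives an infinite simple path. Choose $q_n$ in its $n$-th set. $\square$

## 3. FUZZY EQUILIBRIA OF BAYESIAN ABSTRACT FUZZY ECONOMIES

### 3.1. THE MODEL

We use the model of [17] with real actions. The agents and the states form finite measure spaces $(T,\mathcal T,\nu)$ and $(\Omega,\mathcal F,\mu)$. The information of agent $t$ is a $\sigma$-algebra $\mathcal F_t\subset\mathcal F$ containing the null sets.

Put $\Xi=T\times\Omega$, $\zeta=(t,\omega)$ and $\pi=\nu\otimes\mu$. Let $\mathcal G$ consist of the sets in $\mathcal T\otimes\mathcal F$ whose $t$-section belongs to $\mathcal F_t$ for every $t$. Thus the elements of $L_1$ respect private information. If $\nu$ is atomless, then $\Xi_c=\Xi$.

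**Definition 4.** A *Bayesian abstract fuzzy economy* consists of:

1) a fuzzy action mapping $X$ on $\Xi$ and a level $z\in(0,1]$, which determine the set $S_X^1$ of profiles $x\in L_1$ with $x(\zeta)\in X^*(\zeta):=(X(\zeta))_z$ a.e.;

2) fuzzy constraint and preference mappings $A,P$ on $\Xi\times S_X^1$;

3) level functions $a,p:S_X^1\to(0,1]$ such that $A^*(\zeta,x):=(A(\zeta,x))_{a(x)}$ and $P^*(\zeta,x):=(P(\zeta,x))_{p(x)}$ lie in $X^*(\zeta)$.

**Definition 5.** A *Bayesian fuzzy equilibrium* is a profile $x^*\in S_X^1$ such that, almost everywhere,

i) $x^*(\zeta)\in A^*(\zeta,x^*)$;

ii) $A^*(\zeta,x^*)\cap P^*(\zeta,x^*)=\emptyset$.

Any prescribed cuts can be realized by taking indicator functions as fuzzy sets.

### 3.2. THE EQUILIBRIUM THEOREM

**Theorem 1.** *Fix the agents, the states, the information and $0\le\ell\in L_1$. Every Bayesian abstract fuzzy economy satisfying A.1)–A.3) has a Bayesian fuzzy equilibrium if and only if $M(\ell)\le2$.*

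*A.1) $X^*(\zeta)=[k_1(\zeta),k_2(\zeta)]$, where $k_1\le k_2$ belong to $L_1$.*

*A.2) (a) $A^*(\zeta,x)$ is a non-empty interval $[a_1(\zeta,x),a_2(\zeta,x)]$.*

*(b) The maps $x\mapsto a_i(\cdot,x)$ take values in $L_1$ and have sensitivity $\ell$.*

*A.3) There is an ideal action $b(\zeta,x)$ such that:*

*(a) the map $x\mapsto b(\cdot,x)$ takes values in $L_1$ and has sensitivity $\ell$;*

*(b) for each $x$ and almost every $\zeta$, all $y\in P^*(\zeta,x)$ satisfy $(y-x(\zeta))(b(\zeta,x)-x(\zeta))>0$.*

Condition A.3)(b) says that every improvement is a move toward the ideal action. It requires neither completeness nor transitivity. Theorem 1 rests on the following two results, which hold on every finite measure space.

**Theorem 2.** *Let $S\subset L_1$ be non-empty, convex and weakly compact. If $F:S\to S$ has sensitivity $\ell$ and $M(\ell)\le2$, then $F$ has a fixed point.*

**Theorem 3.** *If $M(\ell)>2$, there is $f:\Xi\times L_1\to\mathbb R$, measurable in its first variable, such that*
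$$|f(\zeta,x)|\le\ell(\zeta),\qquad|f(\zeta,x)-f(\zeta,y)|\le\ell(\zeta)\|x-y\|$$
*for all $\zeta,x,y$, and no $x\in L_1$ satisfies $x=f(\cdot,x)$ a.e.*

*Proof of Theorem 1.* Let $M(\ell)\le2$. The order interval $S_X^1$ is weakly compact, and
$$Fx=\max\{a_1(\cdot,x),\min\{b(\cdot,x),a_2(\cdot,x)\}\}$$
is a self-map of it with sensitivity $\ell$. Let $x^*$ be a fixed point. Then $x^*(\zeta)$ is the projection of $b(\zeta,x^*)$ on $A^*(\zeta,x^*)$. So $(y-x^*(\zeta))(b(\zeta,x^*)-x^*(\zeta))\le0$ for all $y$ in this interval, and $x^*$ is an equilibrium.

Let $M(\ell)>2$. With $f$ from Theorem 3, take $X^*=A^*=[-\ell,\ell]$, $b=f$ and
$$P^*(\zeta,x)=\{y\in X^*(\zeta):|y-f(\zeta,x)|<|x(\zeta)-f(\zeta,x)|\}.$$
Then A.1)–A.3) hold, and an equilibrium would satisfy $x^*=f(\cdot,x^*)$. $\square$

### 3.3. EXISTENCE: PROOF OF THEOREM 2

By (1),
$$\limsup\|Fx_k-Fy_k\|\le\|\ell\|\limsup\|x_k-y_k\|\quad\text{if }x_k-y_k\rightharpoonup0.\tag{2}$$
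In particular $F$ is norm continuous. Passing to a separable closed convex invariant subset, we may assume that $S$ is separable, hence weakly metrizable.

If $\pi(\Xi_c)=0$, then $S$ is norm compact and Schauder's theorem applies. Otherwise we enlarge $\ell$ so that $M(\ell)=2$, and put $e=\frac12\ell\,1_{\Xi_c}$. Thus $\|e\|=1$.

**Lemma 4.** *Suppose that $x_k\in S$ converges weakly and $Fx_k\rightharpoonup m$. Suppose also that $\|x_k-x_l\|\to\alpha$ and $\|Fx_k-Fx_l\|\to\alpha'$ as $k,l\to\infty$ with $k\ne l$. Then $\alpha'\le\alpha$. If $\alpha'=\alpha$, then $|Fx_k-m|\to\alpha e$ in $L_1$ along a subsequence.*

*Proof.* Put $y_k=Fx_k$. On the atomic part $y_k\to m$ in norm, by Schur's theorem, so we work on $\Xi_c$. Given $\varepsilon>0$, condition (1) yields, for large $n$,
$$\sup_{k\ge n}y_k-\inf_{k\ge n}y_k\le2(\alpha+\varepsilon)e+w,\qquad\|w\|<\varepsilon .$$
These suprema and infima therefore converge in $L_1$, to functions differing by at most $2\alpha e$. If $\bar y$ is their midpoint, then $y_k=\bar y+\alpha eu_k+o(1)$ with $|u_k|\le1$.

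Pass to a subsequence with $u_k\rightharpoonup u$ and $1-|u_k|\rightharpoonup v$ in $L_2(e\pi)$. For $-1\le s'\le s\le1$ we have
$$s-s'=1-ss'-(1-s)(1+s')\le1-ss'-(1-|s|)(1-|s'|).$$
Apply this to $|u_k-u_l|$, integrate against $e$, and let $l$ and then $k$ tend to infinity. We obtain
$$\alpha'\le\alpha\Big(1-\int(u^2+v^2)e\,d\pi\Big).$$
If $\alpha'=\alpha>0$, then $u=v=0$. Hence $\bar y=m$ and $\int(1-|u_k|)e\to0$, as required. The case $\alpha=0$ is immediate. $\square$

By weak compactness and Ramsey's theorem, every sequence in $S$ has a subsequence to which Lemma 4 applies. Consequently
$$\beta(F(B))\le\beta(B)\qquad(\emptyset\ne B\subset S).\tag{3}$$

Call a sequence $\mathbf x=(x_k)$ in $S$ *approximate* if $\|x_k-Fx_k\|\to0$, and *slow* if in addition $\|x_{k+1}-x_k\|\to0$. An approximate sequence has *type* $(m,d)$, where $m\in S$ and $d\ge0$, if $x_k\rightharpoonup m$ and $|x_k-m|\to de$ in $L_1$. Let $\Lambda(\mathbf x)$ be the set of types of subsequences of $\mathbf x$. It is non-empty by Lemma 4. We give types the metric $\|m-m'\|+|d-d'|$.

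**Assume from now on that $F$ has no fixed point.** Then every type has $d>0$. For a sequence of type $(m,d)$, let $r_k=\pm1$ be the sign of $x_k-m$. Then
$$x_k=m+der_k+o(1),\qquad\int_{\{e>0\}}r_k\varphi\to0\quad(\varphi\in L_1).\tag{4}$$
The second assertion holds for $\varphi\in eL_\infty$ by weak convergence, and in general by density. Also, (2) gives
$$\|m-Fm\|\le(1+\|\ell\|)d.\tag{5}$$

We call a non-empty set $\Lambda$ of types *stable* if:

(a) $\Lambda\cap\{d\ge c\}$ is compact for every $c>0$;

(b) whenever $(m_n,d_n)\in\Lambda$ and $d_n\to0$, the approximate sequence $\mathbf m=(m_n)$ satisfies $\Lambda(\mathbf m)\subset\Lambda$;

(c) $\Lambda$ has no non-empty compact relatively open subset.

We shall show that stable sets exist and that a minimal one produces a fixed point.

**Lemma 5.** *For every approximate sequence $\mathbf x$, the set $\Lambda(\mathbf x)$ satisfies (a) and (b).*

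*Proof.* Let $(m_n,d_n)\in\Lambda(\mathbf x)$. For (b), it suffices to choose $k_1<k_2<\cdots$ with $\|x_{k_n}-m_n\|\le2d_n$.

For (a), we may suppose that $d_n\ge c$, $d_n\to d$ and $m_n\rightharpoonup m$. Along a subsequence of type $(m_n,d_n)$, relation (4) gives
$$\big\||x_k-m|-se\big\|\to\frac12\sum_\pm\big\||m_n-m\pm d_ne|-se\big\|,$$
uniformly for $0\le s\le\operatorname{diam}S$. Since $\big||y+h|-|y-h|\big|=2\min\{|y|,|h|\}$, the right side is at least
$$\kappa_n=\int_{\{e=0\}}|m_n-m|+\int\min\{|m_n-m|,ce\}.$$
Choose increasing indices $k_n$ such that $x_{k_n}\rightharpoonup m$, $\|x_{k_n}-m_n\|\to d$, and $\||x_{k_n}-m|-se\|\ge\kappa_n-1/n$ for all these $s$.

A subsequence of $(x_{k_n})$ has a type $(m,s)$, and along it $\kappa_n\to0$. Thus $m_n\to m$ in measure, and in norm by uniform integrability. It follows that $s=d$, so $(m_n,d_n)\to(m,d)\in\Lambda(\mathbf x)$ along this subsequence. $\square$

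The point of the next lemma is that the signs in (4) cannot change gradually along a slow sequence.

**Lemma 6.** *If $\mathbf x$ is slow, then $\Lambda(\mathbf x)$ is stable.*

*Proof.* Suppose that $C$ is a non-empty compact relatively open subset of $\Lambda(\mathbf x)$, and put $c=\min_Cd>0$. Choose $0<\theta\le c/16$ such that every point of $\Lambda(\mathbf x)$ within $6\theta$ of $C$ belongs to $C$.

By uniform integrability, we can take $V,w$ in (1) with $\|w\|$ so small that $W=\{e>0,\ w>ce/2\}$ satisfies
$$\int_We\le\frac12,\qquad\int_W|x-y|\le\theta\quad(x,y\in S).$$
Put $E=\{e>0\}\setminus W$. Choose $0<\eta\le\theta$ and finitely many $\varphi_i$ in the unit ball of $L_\infty$ such that the seminorm
$$N(x)=\int_{\Xi\setminus W}|x|+\max_i\Big|\int\varphi_ix\Big|$$
satisfies $\{N<2\eta\}\subset V$. Note that $N\le2\|\cdot\|$.

Fix a subsequence $x_{n_k}=m+der_k+o(1)$ of type $(m,d)\in C$. For $q=(m',d')\in C$ put
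$$q[k]=m'+d'er_k,\qquad\Delta_k(q)=\inf_{y\in S}\big(\|y-Fy\|+N(y-q[k])\big).$$
The functions $\Delta_k$ are uniformly bounded and $2$-Lipschitz. After passing to a subsequence, they converge uniformly to a function $\Delta$. The set $C_0=\{\Delta=0\}$ is compact and contains $(m,d)$. Put $K_k=\{q[k]:q\in C_0\}$.

We have $\operatorname{dist}_N(x_{n_k},K_k)\to0$. On the other hand, for fixed $k$ and uniformly in $y\in K_k$, (4) gives
$$N(x_{n_i}-y)\ge\int_Er_i(x_{n_i}-y)\longrightarrow d\int_Ee\ge c/2>\eta\qquad(i\to\infty).$$
Let $x'_k$ be the first term of $\mathbf x$ after $x_{n_k}$ whose $N$-distance from $K_k$ is at least $\eta$. Since $\mathbf x$ is slow,
$$\operatorname{dist}_N(x'_k,K_k)\to\eta.\tag{6}$$
Along a further subsequence, $N(x'_k-q'[k])\to\eta$ for some $q'=(m',d')\in C_0$, and $x'_k=m''+d''er'_k+o(1)$ has a type $q''=(m'',d'')\in\Lambda(\mathbf x)$.

Weak lower semicontinuity gives $\int_{\Xi\setminus W}|m''-m'|\le\eta$. Hence $\|m''-m'\|\le2\theta$ and
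$$\tfrac12|d''-d'|\le\limsup\int_Ee\,|d''r'_k-d'r_k|\le2\eta .$$
So $q''$ is within $6\theta$ of $q'$. Therefore $q''\in C$ and $d''\ge c$.

As $\Delta(q')=0$, there is an approximate sequence $(y_k)$ with $N(y_k-q'[k])\to0$. Eventually $x'_k-y_k\in V$, and $\limsup\|x'_k-y_k\|\le2\theta$. Applying (1) to these pairs gives, on $E$,
$$|m''-m'+e(d''r'_k-d'r_k)|\le4\theta e+\tfrac12ce+o(1)\le\tfrac34ce+o(1).$$
Taking weak limits, we get $|m''-m'|\le\frac34ce$ on $E$. Thus $e|d''r'_k-d'r_k|\le\frac32ce+o(1)$ there. The left side is at least $2ce$ wherever $r'_k\ne r_k$, so $\int_Ee|r'_k-r_k|\to0$.

Since also $e(r'_k-r_k)\rightharpoonup0$, we conclude that $N(x'_k-q''[k])\to0$. This shows that $q''\in C_0$, and then contradicts (6). $\square$

*Completion of the proof.* We first construct a slow sequence. Fix $x_0\in S$ and put
$$F_s=sx_0+(1-s)F,\qquad\Sigma=\{(s,x)\in(0,1]\times S:F_sx=x\}.$$
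For $0<c<1$, let $S_0=S$ and $S_{n+1}=\overline{\operatorname{co}}(\{x_0\}\cup F_c(S_n))$. These sets decrease, and $\beta(S_n)\le(1-c)^n\beta(S)$ by (3) and Theorem A. Their intersection is compact and convex and contains $x_0$. For $c\le s\le1$, it is invariant under $F_s$ and contains all fixed points of $F_s$.

Hence $\Sigma\cap\{s\ge c\}$ is compact. By Theorem B, it contains a connected set joining $(1,x_0)$ to $\{s=c\}$. As $c$ is arbitrary, $(1,x_0)$ lies in no compact open subset of $\Sigma$. Lemma 3, applied to the function $s$ on $\Sigma$, gives a slow sequence. So a stable set exists.

Next we show that the intersection $\Lambda$ of a chain of stable sets is stable. Stable sets are closed in the separable metric space $S\times(0,\infty)$, so it suffices to treat a decreasing sequence $(\Lambda_n)$. Choose $(m_n,d_n)\in\Lambda_n$. If $d_n\not\to0$, then (a) gives a point of $\Lambda$, and otherwise (b) does. Properties (a) and (b) clearly pass to $\Lambda$.

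Suppose that $C\subset\Lambda$ violates (c). Take $\varepsilon>0$ smaller than both $\min_Cd$ and $\operatorname{dist}(C,\Lambda\setminus C)$. The non-empty compact set $\{q\in\Lambda_n:\operatorname{dist}(q,C)\le\varepsilon\}$ is not open in $\Lambda_n$, so it has a point at distance exactly $\varepsilon$ from $C$. By compactness $\Lambda$ has such a point too, which is impossible.

Zorn's lemma now gives a minimal stable set $\Lambda$, and we argue as in Birkhoff's recurrence theorem. By Lemma 3 there are $(m_n,d_n)\in\Lambda$ with $d_n\to0$ and $\|m_{n+1}-m_n\|\to0$. By (5), $\mathbf m=(m_n)$ is slow. Hence $\Lambda(\mathbf m)$ is a stable subset of $\Lambda$, and so equals $\Lambda$.

In particular, each $(m_n,d_n)$ is the type of a subsequence of $\mathbf m$. For each $n$ there is thus $n'>n$ with
$$\|m_{n'}-m_n\|\le2d_n,\qquad d_{n'}\le d_n/2 .$$
Iteration produces a Cauchy subsequence of $\mathbf m$. By (5) its limit is a fixed point of $F$, a contradiction. $\square$

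### 3.4. NON-EXISTENCE: PROOF OF THEOREM 3

It suffices to construct, on any atomless probability space and for any constant $L>2$, a fixed point free $f'$ with $|f'|\le2$ and with every $f'(\zeta,\cdot)$ $L$-Lipschitz. Indeed, put $L=M(\ell)$ and $\ell_c=\ell1_{\Xi_c}$, and take $f'$ for the probability $\ell_c\pi/L$. Then $f(\zeta,x)=\ell_c(\zeta)f'(\zeta,Lx/\ell_c)/L$ has the required properties.

So let $\pi$ be an atomless probability. Choose $0<\varepsilon\le1/100$ such that
$$K:=\frac{2}{1-3\varepsilon}\quad\text{satisfies}\quad(1+\varepsilon)^2K\le L .$$
Note that $2+6\varepsilon\le K<3$. Put $\delta=\varepsilon^{10}$.

The general scheme, a retraction onto a non-compact set followed by a fixed point free motion, comes from Klee [13] and Lin and Sternfeld [15]. The difficulty is to keep the constant near $2$. We use a square with a thin infinite strip wound around its boundary. Successive turns of the strip are sent in independent directions of $L_1$.

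**Step 1. The space $Z$.** Give $\mathbb R^2$ the maximum norm $|\cdot|$ and let $D=\{(u,v):|u|+|v|\le1\}$. This square is isometric to $[0,1]^2$ with the sum norm. Truncation in those coordinates gives a $1$-Lipschitz retraction $\operatorname{pr}:\mathbb R^2\to D$.

Let $\gamma$ be the $4$-periodic unit speed parametrization of $\partial D$ with $\gamma(\tau)=(1-|\tau|,\tau)$ for $|\tau|\le1$. Let $H=\mathbb R\times[0,\delta]$, with the sum norm. Form $Z$ from $D$ and $H$ by identifying $(\tau,0)$ with $\gamma(\tau)$.

A point $z=(\tau,\lambda)\in H$ has *foot* $\bar z=\gamma(\tau)$ and *height* $\lambda$. A point of $D$ is its own foot and has height $0$. The length metric of $Z$ is
$$\varrho(z,z')=\min\{|\bar z-\bar z'|+\lambda+\lambda',\ |\tau-\tau'|+|\lambda-\lambda'|\},$$
where the second term is present only for $z,z'\in H$. A map on $Z$ is $c$-Lipschitz if it is so on $D$ and on $H$.

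If $I$ is a closed interval of length $1$, the rectangles $(I+4k)\times[0,\delta]$, $k\in\mathbb Z$, form a book $B_I\subset Z$. If $\gamma(I)$ is a side of $D$, then $B_I\cup D$ is also a book.

**Step 2. A map $j:Z\to L_1$.** Take independent random variables $\iota$, $U$ and $\xi_n$ $(n\in\mathbb Z)$, with $\iota$ uniform on $\{1,2\}$ and the others uniform on $[-1,1]$. Put
$$\chi(s)=1-\varepsilon^3-(1-\varepsilon)|s-\varepsilon^3U|,\qquad\sigma(n+s)=\Big[\frac{(1-s)\xi_n+s\xi_{n+1}}{\varepsilon}\Big]_1,$$
for $|s|\le1$ and $0\le s\le1$, respectively. Then $\chi>2\varepsilon^2$.

The paths of $\sigma$ are $2/\varepsilon$-Lipschitz, and each $\sigma(\tau)$ is symmetrically distributed. The numerator defining it has density at most $1$, so $\|\sigma(\tau)\|\ge1-2\varepsilon$. Define $j$ on $D$ and on $H$ by
$$j(u,v)=[u]_{\chi(v)}1_{\{\iota=1\}}+[v]_{\chi(u)}1_{\{\iota=2\}},\qquad j(\tau,\lambda)=j\gamma(\tau)+\lambda\sigma(\tau).$$
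For every $\zeta$, the function $z\mapsto j(z)(\zeta)$ is $(1+\varepsilon)$-Lipschitz and bounded by $2$.

The truncations round off the corners. Indeed, $s\mapsto\min\{1-|s|,\chi(s)\}$ is concave, has slopes of modulus at least $1-\varepsilon$, and is maximal at $\varepsilon^3U$. So each path $\tau\mapsto j\gamma(\tau)(\zeta)$ has speed at least $1-\varepsilon$ and turns twice per period. Given $\iota$, each turning point is uniform on an interval of length $2\varepsilon^3$. An interval of length $\varepsilon^4$ thus contains a turning point with probability at most $\varepsilon$, and
$$\|j\gamma(\tau+t)-j\gamma(\tau)\|\ge(1-2\varepsilon)|t|\qquad(|t|\le\varepsilon^4).\tag{7}$$

Put $\Pi x=(\mathbb E[x\mid\iota=1],\mathbb E[x\mid\iota=2])$, so that $|\Pi x|\le2\|x\|$. Let $\varphi$ be an integrable function of $(\iota,U)$, let $s,s'\in\mathbb R$, and let $|\tau-\tau'|\ge3$. Then
$$2\|\varphi+s\sigma(\tau)+s'\sigma(\tau')\|\ge\|\varphi\|+(1-2\varepsilon)(|s|+|s'|),\tag{8}$$
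$$2\|\varphi+s\sigma(\tau)\|\ge|\Pi\varphi|+(1-2\varepsilon)|s|.\tag{9}$$
Inequality (8) follows from independence, symmetry and $\sum_{\pm,\pm}|p\pm q\pm r|\ge2(|p|+|q|+|r|)$. In (9), the norm equals $\mathbb E\max\{|\varphi|,|s\sigma(\tau)|\}$. Bound the maximum below by $|\varphi|$ on the set $\{\iota=i\}$ which realizes $|\Pi\varphi|$, and by $|s\sigma(\tau)|$ on its complement.

**Step 3. Flattening the corners.** The square $D$ consists of the octagon $O=\{z\in D:|z|\le3/4\}$ and four corner triangles. Define $g:Z\to Z$ to be the identity on $O\cup H$. On the triangle $\{u\ge3/4\}$ put
$$g(u,v)=\big(\min\{u+\varepsilon(u-3/4),\,1-|v|\},\ v\big),$$
and use quarter turns on the other triangles. The map $g$ is $(1+\varepsilon)$-Lipschitz. It sends every point $(u,v)\in D$ within $\varepsilon/8$ of $(1,0)$ to $(1-|v|,v)\in\partial D$, and similarly at the other corners.

The map $R_0=g\circ\operatorname{pr}\circ\Pi:L_1\to D$ is $(2+2\varepsilon)$-Lipschitz. We claim that
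$$|\Pi j(z)-\bar z|\le2\varepsilon^3,\qquad R_0j(z)=g(\bar z)\qquad(z\in Z).\tag{10}$$
Since $\Pi\sigma(\tau)=0$, we may assume $z=(u,v)\in D$. The claim is clear if neither truncation is ever active. If that of $u$ is active, then $|u|>1-2\varepsilon^3-(1-\varepsilon)|v|$, which forces $|v|\le1-|u|<2\varepsilon^2$. In this case $v$ is not truncated and $|u|$ decreases by at most $2\varepsilon^3$. So $z$ and $\Pi j(z)$ lie in $D$ within $\varepsilon/8$ of a corner and have the same image under $g$. The other case is symmetric.

**Step 4. A $K$-Lipschitz map $R:L_1\to Z$ with $R\circ j=g$.** Let $\mathcal N$ be the open $\varepsilon^5$-neighborhood of $j(\partial D)$. Prescribe
$$Rx=R_0x\quad(x\notin\mathcal N),\qquad Rj(z)=g(z)\quad(z\in Z).$$
We check that $\varrho(Rx,Ry)\le K\|x-y\|$ for the prescribed values, which also shows that they are unambiguous.

By (10), $R=R_0$ on $j(D)$, and $\varrho(Rx,R_0x)\le\delta$ on $j(H)$. This settles all pairs with $\|x-y\|\ge\varepsilon^5/2$, and all pairs in $j(D)\cup(L_1\setminus\mathcal N)$. In the remaining pairs, $x=j(\tau,\lambda)$, $y\in j(Z)$ and $\|x-y\|<\varepsilon^5/2$.

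If $y\in j(D)$, put $\varphi=j\gamma(\tau)-y$. By (10) and (9),
$$\varrho(Rx,Ry)\le\lambda+(1+\varepsilon)|\Pi\varphi|\le K\|x-y\|.$$

If $y=j(\tau',\lambda')$, then $|\gamma(\tau)-\gamma(\tau')|=|R_0x-R_0y|\le2\varepsilon^5$. So $\tau'=\tau+t+4k$ with $k\in\mathbb Z$ and $|t|\le2\varepsilon^5$. For $k\ne0$, (7) and (8) give
$$2\|x-y\|\ge(1-2\varepsilon)(|t|+\lambda+\lambda').$$
For $k=0$, replacing $\sigma(\tau')$ by $\sigma(\tau)$ changes $y$ by at most $2\delta|t|/\varepsilon$. Then (7) and (8), with $s'=0$, give
$$2\|x-y\|\ge(1-3\varepsilon)(|t|+|\lambda-\lambda'|).$$
In both cases $\varrho(Rx,Ry)\le K\|x-y\|$.

To extend $R$, choose for each $x\in\mathcal N$ a point $p_x\in\partial D$ with $\|x-j(p_x)\|<\varepsilon^5$. Divide $\mathcal N$ into eight classes. The class of a corner $q$ consists of those $x$ with $|p_x-q|\le\varepsilon/20$. The class of a side consists of the remaining $x$ with $p_x$ on that side.

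We extend $R$ to one class $\mathcal C$ at a time, corners first, keeping it $K$-Lipschitz. Let $\mathcal U$ be the set of points $y$ of the current domain with $\|y-x\|<\varepsilon/200$ for some $x\in\mathcal C$. For such $x$ and $y$ we have $\|y-j(p_x)\|\le\varepsilon/150$. We claim that $R(\mathcal U)$ lies in a book.

- For the class of a corner $q$, (10) gives $|\Pi y-q|\le\varepsilon/75+2\varepsilon^3+\varepsilon/20<\varepsilon/8$. So $y$ belongs to no earlier class, and $Ry$ is a prescribed value. Its foot $R_0y$ lies on $\partial D$ within $\varepsilon/8$ of $q$. Hence $Ry\in B_I$, where $\gamma(I)$ is centered at $q$.
- For the class of a side $\gamma(I)$, we have $\varrho(Ry,p_x)\le\varepsilon/50$, while $p_x$ is farther than $\varepsilon/20$ from the other sides. Hence $Ry\in B_I\cup D$.

Lemma 2 extends $R|_{\mathcal U}$ to $\mathcal U\cup\mathcal C$ with constant $K$. Comparison with the points $j(p_x)$, where $R=R_0$, shows that $\varrho(Rx,R_0x)\le6\varepsilon^5$ throughout the enlarged domain. If $x\in\mathcal C$ and $y$ is an old point outside $\mathcal U$, then $\|x-y\|\ge\varepsilon/200$, and
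$$\varrho(Rx,Ry)\le(2+2\varepsilon)\|x-y\|+12\varepsilon^5\le K\|x-y\|.$$
After eight extensions, $R$ is defined on all of $L_1$.

**Step 5. A $(1+\varepsilon)$-Lipschitz map $h:Z\to Z$ such that $h\circ g$ has no fixed point.** The map $h$ will be a small step along a nowhere vanishing field.

Put $\mathbf t=(-1,1)$, $\mathbf n=(1,1)$ and $\langle\tau,\lambda\rangle=\gamma(\tau)+\lambda\mathbf n$ for $0\le\tau\le1$. Identify $(\tau,\lambda)\in[0,1]\times[0,\delta]\subset H$ with $\langle\tau,\lambda\rangle$. This page and $D$ then form, isometrically, the planar rectangle
$$D^+=\{\langle\tau,\lambda\rangle:0\le\tau\le1,\ -1\le\lambda\le\delta\}\subset Z.$$

Define a field $Q=(Q_1,Q_2)$ on the triangle $\{u\ge3/4\}$ by $Q(u,v)=([1-16v]_1,1)$, and on the other triangles by quarter turns. On $\partial D\cap O$ let $Q=\gamma'$, except that
$$Q(\gamma(\tau))=\mathbf t\cos\psi(\tau)+\mathbf n\sin\psi(\tau),\qquad\psi(\tau)=6\pi(\tau-\tfrac13),\quad\tfrac13\le\tau\le\tfrac23 .$$
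(In this step $\pi$ is the number.) Along $\partial O$, the field turns by $\pi/2$ at each triangle and by $-2\pi$ on the exceptional arc. Its winding number is zero, so it has a Lipschitz complex logarithm. Extending this logarithm to $O$, we obtain a nowhere vanishing Lipschitz field $Q$ on $D$.

For small $\eta>0$, put $h(z)=z+\eta Q(z)$ on $O$. On the triangle $\{u\ge3/4\}$ put
$$h(u,v)=\big(\min\{u+\eta Q_1(u,v),\,1-|v+\eta|\},\ v+\eta\big),$$
and use quarter turns on the others. For $u=3/4$ the minimum equals its first term, so the definitions agree. Off the exceptional arc, $h(\gamma(\tau))=\gamma(\tau+\eta)$.

We have $h(O)\subset D^+$. To see this, let $z\in O$ be at distance $s$ from a side of $D$. Then $z$ is within $2s$ of a point of that side lying in $O$. For each side other than $\gamma([0,1])$, the field is tangent at that point. So the normal component of $Q(z)$ is at most $2s\operatorname{Lip}Q$, and for small $\eta$ the step does not cross the side. The side $\gamma([0,1])$ is crossed by at most $\eta\max|Q|\le\delta$.

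To define $h$ on $H$, call the intervals $[\frac13,\frac23]+4k$ *windows*. Let $\Psi:\mathbb R\to[-\pi,2\pi]$ be the continuous function which equals $\psi$ on the window $k=0$ and is constant between windows. On every other window it decreases linearly by $\pi$ on the first half and increases linearly by $\pi$ on the second. Thus, for $k\ne0$ and $\frac13\le\tau\le\frac23$,
$$\cos\Psi(\tau+4k)=\cos\psi(\tau),\qquad\sin\Psi(\tau+4k)=-|\sin\psi(\tau)|.\tag{11}$$
For $(\tau,\lambda)\in H$ put
$$(\tau',\lambda')=(\tau,\lambda)+\eta(\cos\alpha,\sin\alpha),\qquad\alpha=(1-\lambda/\delta)\Psi(\tau).$$
For small $\eta$, the number $\lambda'$ increases with $\lambda$, so $\eta\sin\Psi(\tau)\le\lambda'\le\delta$. Hence the following cases are exhaustive:
$$h(\tau,\lambda)=\begin{cases}(\tau',\lambda')&\text{if }\lambda'\ge0,\\ \langle\tau'-4k,-\lambda'\rangle&\text{if }\lambda'<0,\ \tau-4k\in(\frac13,\frac12),\ k\ne0,\\ \langle\tau'-4k,\lambda'\rangle&\text{if }\lambda'<0,\ \tau-4k\in(\frac12,\frac23).\end{cases}$$
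By (11), this agrees at $\lambda=0$ with the definition on $D$.

Cut $H$ at the endpoints and midpoints of the windows. On each piece, $h$ is the map $(\tau,\lambda)\mapsto(\tau',\lambda')$ followed by a $1$-Lipschitz map into $Z$. On the cuts $\lambda'\ge0$, so the pieces fit together. Therefore $h$ is $(1+O(\eta))$-Lipschitz on $H$, as it is on $D$. Fix $\eta$ so small that $h$ is $(1+\varepsilon)$-Lipschitz on $Z$.

On the triangle $\{u\ge3/4\}$, the map $h\circ g$ increases $v$ by $\eta$, and the other triangles are symmetric. On $O\cup H$ we have $h\circ g=h$. There is no fixed point in $O$, because $Q\ne0$. A point of $H$ with positive height is displaced within $H$ in the first case above, sent to another page in the second, and sent into $D$ in the third. So $h\circ g$ has no fixed point.

**Step 6. Conclusion.** Put $f'(\zeta,x)=j(h(Rx))(\zeta)$. It is measurable in $\zeta$, bounded by $2$, and Lipschitz in $x$ with constant $(1+\varepsilon)^2K\le L$. If $x=f'(\cdot,x)$, then $z=h(Rx)$ satisfies $x=j(z)$. Hence $z=h(Rj(z))=h(g(z))$, which is impossible. $\square$

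## 4. RANDOM QUASI-VARIATIONAL INEQUALITIES

We return to the setting of Section 3.1, with $0\le\ell\in L_1$ fixed. Let $G$ be a fuzzy mapping on $\Xi\times S_X^1\times\mathbb R$, and let $G^*(\zeta,x,y)$ be its cut at a prescribed level.

**Theorem 4.** *Suppose that $M(\ell)\le2$, that A.1) and A.2) hold, and that:*

*A.4) $G^*$ has a selection $\phi$, and there is a measurable $\kappa:\Xi\to(0,\infty)$, such that*

*(a) $\phi$ is measurable in $\zeta$ and continuous in $y$, and $\phi(\cdot,x,0)/\kappa\in L_1$;*

*(b) $(\phi(\zeta,x,y)-\phi(\zeta,x,y'))(y-y')\ge\kappa(\zeta)(y-y')^2$;*

*(c) $|\phi(\zeta,x,y)-\phi(\zeta,x',y)|\le\kappa(\zeta)\ell(\zeta)\|x-x'\|$.*

*Then there is $x^*\in S_X^1$ such that, almost everywhere,*

*i) $x^*(\zeta)\in A^*(\zeta,x^*)$;*

*ii) $\phi(\zeta,x^*,x^*(\zeta))\,(x^*(\zeta)-y)\le0$ for all $y\in A^*(\zeta,x^*)$.*

*For every $\ell$ with $M(\ell)>2$ the conclusion can fail.*

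*Proof.* The function $\phi(\zeta,x,\cdot)$ has a unique zero $b(\zeta,x)$, which is measurable in $\zeta$. By (b) and (c),
$$|b(\zeta,x)|\le|\phi(\zeta,x,0)|/\kappa(\zeta),\qquad|b(\zeta,x)-b(\zeta,x')|\le\ell(\zeta)\|x-x'\|.$$
Apply Theorem 1 with $P^*(\zeta,x)=\{y\in X^*(\zeta):(y-x(\zeta))(b(\zeta,x)-x(\zeta))>0\}$. Since $\phi(\zeta,x,y)$ has the sign of $y-b(\zeta,x)$, the equilibrium satisfies i) and ii).

If $M(\ell)>2$, take $X^*=A^*=[-\ell,\ell]$, $\kappa=1$ and $\phi=y-f(\zeta,x)$, with $f$ from Theorem 3. Testing ii) at $y=f(\zeta,x^*)$ would give $x^*=f(\cdot,x^*)$. $\square$

The corresponding random fixed point theorem is the following.

**Theorem 5.** *The following statements are equivalent:*

*i) $M(\ell)\le2$;*

*ii) whenever A.1) and A.2) hold, some $x^*\in S_X^1$ satisfies $x^*(t,\omega)\in(A(t,\omega,x^*))_{a(x^*)}$ a.e.*

*Proof.* If $M(\ell)\le2$, apply Theorem 2 to $x\mapsto a_1(\cdot,x)$. Otherwise take $X^*=[-\ell,\ell]$ and $A^*=\{f\}$. $\square$

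For $|T|=1$, Theorems 2 and 3 take a simple form.

**Corollary 1.** *Let $\mu$ be a probability measure and let $S\subset L_1(\mu)$ be non-empty, bounded, closed and convex. Every $F:S\to S$ satisfying*
$$\|Fx-Fy\|_\infty\le2\|x-y\|_1$$
*has a fixed point. If $\mu$ is atomless, the constant $2$ cannot be increased, even for $S=\{x:0\le x\le1\}$.*

*Proof.* The set $F(S)$ lies in an order interval. Thus $\overline{\operatorname{co}}\,F(S)$ is weakly compact and invariant, and Theorem 2 applies. The last assertion follows from Theorem 3 by an affine change of scale, which preserves the constant. $\square$

**Remark 1.** The maps in Corollary 1 need not be condensing. Let $r_n$ be the Rademacher functions, let $c_n(x)=(\int xr_n)^+$, and put
$$Fx=\sum_n\Big(c_n(x)-\sup_{k\ne n}c_k(x)\Big)^+r_n .$$
At most one term is non-zero, and each coefficient is $2$-Lipschitz. If the non-zero terms at $x$ and $y$ have indices $n\ne k$, then
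$$\|Fx-Fy\|_\infty\le c_n(x)-c_k(x)+c_k(y)-c_n(y)\le2\|x-y\|_1 .$$
So $F$ satisfies the hypothesis on $\{|x|\le1\}$, yet it fixes every $r_n$.

**Remark 2.** If some constraints are only weakly upper semicontinuous, no positive Lipschitz coefficient can be allowed for the others. The example uses oscillations controlled by a parameter, in the spirit of Khan, Rath and Sun [12].

Take $\Xi=[0,2]$, $X^*=[-1,1]$ and $\theta(x)=\int_1^2x$. Put $s_\theta(\zeta)=\sin(\zeta/\theta)$, $s_0=0$ and $c=\inf_{0<|\theta|\le1}\int_0^1|s_\theta|>0$. With $\operatorname{Sgn}0=[-1,1]$ and $0<\varepsilon\le1$, let
$$A^*(\zeta,x)=-\operatorname{Sgn}\int_0^\zeta(x-s_{\theta(x)})\quad(\zeta\le1),\qquad A^*(\zeta,x)=\Big\{\varepsilon\Big(c-\int_0^1|x|\Big)^+\Big\}\quad(\zeta>1).$$
The first constraint is weakly upper semicontinuous and the second is $\varepsilon$-Lipschitz. At a random fixed point, the square of $\int_0^\zeta(x-s_\theta)$ is non-increasing on $[0,1]$, so $x=s_\theta$ there. Then $\theta=0$ implies $\theta=\varepsilon c$, while $\theta\ne0$ implies $\theta=0$.

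## 5. APPENDIX

We have used the following standard facts. Order intervals in $L_1$ are weakly compact, and weakly compact subsets of $L_1$ are uniformly integrable. Separable weakly compact sets are weakly metrizable. On a purely atomic space, weakly convergent sequences in $L_1$ converge in norm. The other results quoted above are these.

**Theorem A** (Arias de Reyna [2]). *Every non-empty bounded subset $B$ of a Banach space satisfies $\beta(\overline{\operatorname{co}}\,B)=\beta(B)$.*

**Theorem B** (Leray and Schauder [14], Browder [6]). *Let $C$ be a non-empty compact convex subset of a Banach space, and let $\Phi:[s_0,s_1]\times C\to C$ be continuous. Then $\{(s,x):\Phi(s,x)=x\}$ has a connected subset meeting both $\{s_0\}\times C$ and $\{s_1\}\times C$.*

**Theorem C** (Aronszajn and Panitchpakdi [3]). *Let the metric space $E$ be hyperconvex, that is, any closed balls $B(z_i,r_i)$ with $\operatorname{dist}(z_i,z_j)\le r_i+r_j$ for all $i,j$ have a common point. Then every Lipschitz map from a subset of a metric space into $E$ extends to the whole space with the same constant.*
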